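\documentclass[orivec]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{obs}{Observation}
\newcommand{\fl}{\rightarrow}
\newcommand{\cns}{C_{fc}}
\newcommand{\vac}{\varnothing}
\newcommand{\dm}{\diamond}
\newcommand{\lit}{\mathit{Lit}}
\newcommand{\rch}{\mathrm{reach}}
\newcommand{\SA}[1]{\textsf{SA#1}}

\begin{document}

\title{Hearing both sides again:\\ the dynamics of syntactic arbitration operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The syntactic arbitration operators of Chac\'on and Pino P\'erez revise each of two rule programs by the other and return the facts that follow from both results. We ask what happens when the two programs go on being heard in turn. With Dalal's revision, further rounds change nothing. With rank, hull or extended hull revision, every round satisfies the same six arbitration postulates as the first, yet the successive verdicts can form any eventually periodic sequence of finite consistent sets of literals. With auxiliary atoms, this already happens for acyclic programs with one fact each and one literal in each rule body. For programs with $N$ facts and rules in total, the longest period is $2^{\Theta(N)}$ for rank and hull revision and $2^{2^{\Theta(N)}}$ for extended hull revision. Deciding whether the verdict stabilizes is PSPACE-complete in the first two cases and coNEXPTIME-complete in the third. Deciding whether a literal belongs to all sufficiently late verdicts is PSPACE-complete in all three. On the positive side, if each program is consistent with the rules of the other, the rank verdicts increase and stabilize within $N$ rounds.
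\end{abstract}

\section{Introduction}

Arbitration combines two conflicting sources of information without preferring either. Liberatore and Schaerf \cite{LS98} studied how to obtain it from a revision operator $\ast$, by giving the last word once to each source and keeping what holds in both cases:
\begin{equation}\label{eq-one}
(\varphi\ast\psi)\vee(\psi\ast\varphi).
\end{equation}
Chac\'on and Pino P\'erez \cite{CP12} carried this construction over to programs made of facts and rules, with forward chaining as the only inference. They used the rank, hull and extended hull revisions of Bezzazi, Janot, Konieczny and Pino P\'erez \cite{BJKP98}. These revisions need no external priorities. They read them off the program, by ranking its rules according to how exceptional they are, as in \cite{Pea90,LM92}. The three resulting arbitration operators satisfy six of the eight postulates considered in \cite{CP12}, and the rank operator is computable in polynomial time.

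Formula (\ref{eq-one}) hears each source once. Suppose that the source which spoke first is allowed to repeat itself, then the other, and so on. After $k$ rounds the verdict is
\begin{equation}\label{eq-many}
(\varphi\underbrace{{}\ast\psi\ast\varphi\ast\cdots}_{k\text{ revisions}})\ \vee\
(\psi\underbrace{{}\ast\varphi\ast\psi\ast\cdots}_{k\text{ revisions}}),
\end{equation}
with revisions performed from left to right. No new information arrives after the first round. \emph{Can the verdict change, and if so, must it eventually settle?}

For Dalal's revision \cite{Dal88} and consistent sources, it does not change. Indeed, the models of $\varphi$ closest to $\varphi\ast\psi$ are exactly those closest to $\psi$, so $(\varphi\ast\psi)\ast\varphi\equiv\psi\ast\varphi$. The syntactic operators behave differently, because the rules retained from one source affect which rules of the other are exceptional in the next round. We show that this feedback can carry out any polynomial space computation. We characterize the possible sequences of verdicts, find the order of growth of their longest periods, and determine the complexity of predicting them. The lower bounds hold for acyclic inheritance networks in which no chain has more than five rules. We also give a condition under which repeated rank arbitration converges quickly.

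Repeated belief change has been studied in other settings. Gauwin, Konieczny and Marquis \cite{GKM07} let sources update their beliefs with the result of a merging and then merge again. Schwind et al.\ \cite{SIBKM15} study belief sequences and their cycles in networks of agents. Baltag and Smets \cite{BS09} study fixed points and cycles under iterated announcements in epistemic logic. The complexity of revising by a given finite sequence of formulas is treated in \cite{Lib97,SKLM20}. The closest result in spirit is that of Sauerwald and Beierle \cite{SB22}, who show that iterated revision is Turing complete by building, for each machine, a revision operator on an infinite set of epistemic states. Here the operators are fixed in advance, there are only two inputs, and every program that arises is a subset of their union. Two standard devices enter our lower bounds: clocks for iterating a circuit inside a network (see e.g.\ \cite{GMST15}), and Stockmeyer and Meyer's encoding of truth assignments by residues modulo primes \cite{SM73}.

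Section \ref{preli} recalls the three revision operators. Section \ref{repeat} defines repeated arbitration and proves its positive properties. Section \ref{simul} contains the main construction, and Section \ref{complex} derives the results on periods and complexity. Some open questions close the paper.

\section{Preliminaries}\label{preli}

The notions of this section come from \cite{BJKP98,CP12}. A \emph{literal} is an atom or its negation, and $\lit$ is the set of literals over a finite vocabulary. We identify $\neg\neg l$ with $l$. A \emph{rule} $L\fl l$ has a nonempty set of literals $L$ as its body and a literal $l$ as its head. A \emph{program} is a finite set of rules and of literals, the latter being called its \emph{facts}.

The \emph{closure} of a program $X$ is the least set of literals that contains its facts and is closed under its rules. The program is \emph{consistent} if its closure contains no two opposite literals. We let $\cns(X)$ be the closure if $X$ is consistent, and $\lit$ otherwise. We say that $X$ is consistent with $U$ if $X\cup U$ is consistent.

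\begin{definition}[Base and rank]
A set of literals $L$ is \emph{exceptional} for $X$ if $X\cup L$ is inconsistent. Let $E(X)$ be the set of rules of $X$ whose bodies are exceptional for $X$. The \emph{base} $\langle X_0,\dots,X_n\rangle$ of $X$ lists the distinct terms of the decreasing sequence $X,E(X),E^2(X),\dots$, followed by $\vac$ if the last of them is nonempty. If $X$ and $U$ are both consistent, $\rho(X,U)$ is the least $i$ such that $X_i$ is consistent with $U$. Otherwise $\rho(X,U)=n$.
\end{definition}

The map $E$ is monotone with respect to inclusion. We call $X_{\rho(X,U)}$ the \emph{protected part} of $X$ in the revision by $U$.

A \emph{flock} is a finite nonempty collection $\mathcal A$ of programs, with consequences $\cns(\mathcal A)=\bigcap_{X\in\mathcal A}\cns(X)$. Order and repetitions in a flock will play no role, so we treat flocks as sets and identify $X$ with $\{X\}$.

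\begin{definition}[Rank, hull and extended hull revision]
Let $U$ be consistent. Let $I_X(U)$ be the family of maximal sets among the subsets of $X$ that contain the protected part and are consistent with $U$. Then
\begin{align*}
X\circ_{rk}U&=X_{\rho(X,U)}\cup U,\\
X\circ_{h}U&=\Big(\bigcap I_X(U)\Big)\cup U,\\
X\circ_{eh}U&=\{H\cup U: H\in I_X(U)\}.
\end{align*}
If $U$ is inconsistent, we take all three results to be $U$. A flock is revised by revising each of its members and collecting the results.
\end{definition}

For a program $X$ whose rules all have one literal in the body, let $\rch_X(l)$ be the set of literals reached from $l$ by a chain of zero or more rules of $X$.

\begin{obs}\label{obs-reach}
If such a program $X$ is consistent, then $l$ is exceptional for $X$ if and only if $\cns(X)\cup\rch_X(l)$ contains two opposite literals.
\end{obs}

\section{Repeated arbitration operators}\label{repeat}

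Fix $\star\in\{rk,h,eh\}$ and two programs $P$ and $Q$. Throughout, $N=|P\cup Q|$ is the total number of facts and rules.

\begin{definition}[Verdicts]
Let $\mathcal A_0=P$ and $\mathcal B_0=Q$. For $k\geq 1$ let
\[
(\mathcal A_k,\mathcal B_k)=
\begin{cases}
(\mathcal A_{k-1}\circ_\star Q,\ \mathcal B_{k-1}\circ_\star P)&\text{if $k$ is odd,}\\
(\mathcal A_{k-1}\circ_\star P,\ \mathcal B_{k-1}\circ_\star Q)&\text{if $k$ is even.}
\end{cases}
\]
The \emph{verdict of round $k$} and the \emph{limit verdict} are
\[
P\dm_\star^kQ=\cns(\mathcal A_k)\cap\cns(\mathcal B_k),\qquad
P\dm_\star^\infty Q=\bigcup_{j\geq1}\bigcap_{k\geq j}P\dm_\star^kQ.
\]
\end{definition}

This is the counterpart of (\ref{eq-many}), and the operators $\dm^1_{rk},\dm^1_h,\dm^1_{eh}$ are those of \cite{CP12}. They are shown there to satisfy the following postulates.
\begin{description}
\item[(\SA1)] $P\dm Q=Q\dm P$.
\item[(\SA2)] $P\dm Q\subseteq\cns(P\cup Q)$.
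\item[(\SA3)] If $P\cup Q$ is consistent, then $\cns(P\cup Q)\subseteq P\dm Q$.
\item[(\SA4)] $P\dm Q$ is inconsistent exactly when $P$ and $Q$ both are.
\item[(\SA7)] $\cns(P)\cap\cns(Q)\subseteq P\dm Q$.
\item[(\SA8)] If $P$ is consistent, so is $P\cup(P\dm Q)$.
\end{description}
The other two postulates of \cite{CP12}, \SA5 and \SA6, fail for every operator satisfying \SA2 and \SA3, since the counterexamples given there use only jointly consistent inputs. The next result shows that the postulates give no reason to stop after the first round.

\begin{theorem}\label{th-post}
For each $\star\in\{rk,h,eh\}$ and $1\leq k\leq\infty$, the operator $\dm_\star^k$ satisfies \SA1, \SA2, \SA3, \SA4, \SA7 and \SA8.
\end{theorem}

\begin{proof}
Let $k$ be finite. Exchanging $P$ and $Q$ exchanges $\mathcal A_k$ and $\mathcal B_k$, which gives \SA1. One of these two flocks was last revised by $P$ and the other by $Q$. A member $X$ of the flock last revised by $U$ satisfies $U\subseteq X\subseteq P\cup Q$, and it is consistent if $U$ is. The two inclusions give \SA7 and \SA2. If $P\cup Q$ is consistent, every revision has $\rho=0$ and returns $P\cup Q$, which gives \SA3. If $P$ is consistent, the verdict is contained in $\cns(X)$ for a consistent $X\supseteq P$, which gives \SA8. Postulate \SA4 follows from \SA8 and \SA1 in one direction and from \SA7 in the other.

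Since $\lit$ is finite, the limit verdict equals $\bigcap_{k\geq j}P\dm_\star^kQ$ for all large $j$. It therefore inherits the six properties.\qed
\end{proof}

For rank revision, further rounds can only add conclusions as long as no exceptional rule has to be given up.

\begin{theorem}\label{th-mono}
Let $P$ and $Q$ be consistent and let $\star=rk$. Suppose that $E(X)$ is consistent with $U$ in every revision $X\circ_{rk}U$ that is performed. Then
\[
P\dm_{rk}^1Q\subseteq P\dm_{rk}^2Q\subseteq\cdots,
\]
the verdict is constant from round $N$ on, and the limit verdict is computable in polynomial time. The hypothesis holds in particular if each of $P$ and $Q$ is consistent with the set of rules of the other.
\end{theorem}

\begin{proof}
The last assertion holds because $E(X)$ consists of rules of $P\cup Q$. If $P\cup Q$ is consistent, all verdicts equal $\cns(P\cup Q)$. Otherwise, in every revision $X\cup U=P\cup Q$ is inconsistent, so the result is $E(X)\cup U$.

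Let $(P^k,Q^k)$ be $(\mathcal A_k,\mathcal B_k)$ for even $k$ and $(\mathcal B_k,\mathcal A_k)$ for odd $k$. Then $P^0=P$, $Q^0=Q$ and
\[
P^{k+1}=E(Q^k)\cup P,\qquad Q^{k+1}=E(P^k)\cup Q.
\]
We have $P^0\subseteq P^1$ and $Q^0\subseteq Q^1$, so both sequences increase by the monotonicity of $E$. Together they can gain at most $|Q\setminus P|+|P\setminus Q|\leq N$ elements, and after a step in which neither grows they are constant. Finally, the verdict is $\cns(P^k)\cap\cns(Q^k)$, and $E$ and $\cns$ are computable in polynomial time.\qed
\end{proof}

Without the hypothesis, the verdict need not settle.

\begin{example}
Consider rank revision and the programs
\begin{align*}
P&=\{m\,;\ a\,;\ \neg m\fl c\,;\ \neg m\fl\neg a\,;\ b\fl m\},\\
Q&=\{\neg m\,;\ b\,;\ m\fl c\,;\ m\fl\neg b\,;\ a\fl\neg m\}.
\end{align*}
The set $E(P)=\{\neg m\fl c\,;\,\neg m\fl\neg a\}$ is consistent with $Q$. So $\mathcal A_1=E(P)\cup Q$, with consequences $\{\neg m,b,c,\neg a\}$. The rule $a\fl\neg m$ was not exceptional in $Q$, but it is exceptional in $\mathcal A_1$. In fact $E(\mathcal A_1)$ is the set of all rules of $Q$, which is inconsistent with $P$. As $E^2(\mathcal A_1)=\vac$, we get $\mathcal A_2=P$. Symmetrically, $\cns(\mathcal B_1)=\{m,a,c,\neg b\}$ and $\mathcal B_2=Q$. The verdicts are $\{c\},\vac,\{c\},\vac,\dots$
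\end{example}

\begin{obs}
The protected part is the only cause of change. If it were omitted from the definition of $I_X(U)$, the hull and extended hull revisions by $Q$ would give the same result for all $X$ with $P\subseteq X\subseteq P\cup Q$, and likewise with $P$ and $Q$ exchanged. All verdicts would then equal the first.
\end{obs}

\section{Simulating Boolean networks}\label{simul}

All our lower bounds hold for the following restricted inputs.

\begin{definition}[Simple pair]
A pair $(P,Q)$ of consistent programs is \emph{simple} if each has exactly one fact, every rule has one literal in its body, and the atoms can be arranged in six layers so that every rule of $P\cup Q$ leads to a strictly later layer.
\end{definition}

Let $W$ be a set of at least two atoms, and let $\lit(W)$ be its set of literals. A \emph{state} is a subset of $\lit(W)$ containing exactly one of $x,\neg x$ for each $x\in W$. A \emph{network} is a map $F$ from states to states in which the new value of each atom depends on the old values of at most two atoms. It is given by the truth tables of these dependencies.

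Given a consistent set $S\subseteq\lit(W)$, the states containing $S$ are called \emph{initial}. The states $F^t(Y)$, with $Y$ initial and $t\geq0$, are called \emph{reachable}. A \emph{display} assigns to each $c\in\lit(W)$ a consistent set $\lambda(c)$ of literals over \emph{output atoms} outside $W$, in such a way that $\lambda(Y)=\bigcup_{c\in Y}\lambda(c)$ is consistent for every reachable state $Y$.

Our main result says that one round of arbitration can perform one step of any network.

\begin{theorem}\label{th-sim}
From a network $F$, a consistent set $S$ and a display $\lambda$, one can compute in polynomial time a simple pair $(P,Q)$ with $N=O(|W|+\sum_c|\lambda(c)|)$ such that, for all $k\geq1$,
\[
P\dm_{eh}^kQ=\bigcap_{Y\text{ initial}}\lambda(F^{k-1}(Y)).
\]
If $S$ is a state, then moreover
\[
P\dm_{rk}^kQ=P\dm_h^kQ=P\dm_{eh}^kQ=\lambda(F^{k-1}(S)).
\]
In all these cases the revisions have $\rho=1$ in the first round and $\rho=2$ afterwards.
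\end{theorem}

\noindent\emph{Proof.}
We describe the programs, prove four lemmas about them, and conclude by induction on $k$.

For each $x\in W$, view the new value of $x$ as a function of two distinct atoms, ordered so that the second is not $x$. For each literal $a$ on the first atom and each literal $b$ on the second, form the \emph{gate} $(a,b,c)$, where $c\in\{x,\neg x\}$ is the resulting value. Let $G$ be the set of these $4|W|$ gates. Then
\begin{equation}\label{eq-gates}
F(Y)=\{c:(a,b,c)\in G\text{ for some }a,b\in Y\},
\end{equation}
and in every gate $b$ and $c$ are on different atoms.

Take new atoms $m$ and $p$, new atoms $i_c,u_c,v_c,y_c$ for $c\in\lit(W)$, and new atoms $w_g$ for $g\in G$. Give a primed copy to each of these except $m$, and to each atom of $W$. The \emph{mirror} map, also written as a prime, exchanges each atom with its copy, exchanges $m$ with $\neg m$, and fixes the output atoms. It extends to a permutation of the literals that commutes with negation. Hence it commutes with $\cns$ and with the three revisions.

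The program $P$ consists of the fact $m$ and the following rules, where $c$ ranges over $\lit(W)$ and $g$ over $G$ unless otherwise indicated:
\[
\begin{array}{l@{\quad}l}
\text{(R1)}& m\fl i'_c\,;\quad m\fl w'_g\,;\quad m\fl u'_c\,;\quad m\fl y'_c\,;\quad m\fl\neg p'\,;\\
& m\fl\neg i_c\quad\text{for }c\in S\\[1mm]
\text{(R2)}& c'\fl\neg u_c\,;\quad c'\fl\neg v_c\,;\quad c'\fl l\quad\text{for }l\in\lambda(c)\\[1mm]
\text{(R3)}& i_c\fl c\\[1mm]
\text{(R4)}& w_g\fl c\,;\quad w_g\fl u_a\,;\quad w_g\fl y_b\quad\text{for }g=(a,b,c)\\[1mm]
\text{(R5)}& u_c\fl p\,;\quad y_c\fl v_c\\[1mm]
\text{(R6)}& v'_c\fl\neg p'\,;\quad v'_c\fl\neg p\,;\quad v'_c\fl u_c\,;\quad v'_c\fl u_{\neg c}
\end{array}
\]
Let $Q=P'$, and write (R1$'$)--(R6$'$) for its groups of rules. The programs $P$ and $Q$ are disjoint and have the announced size. The closure of $P$ consists of $m$ and the heads of (R1), so $P$ and $Q$ are consistent. Their union is not, as it contains $m$ and $\neg m$. The pair is simple, with layers
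\[
m\ \big|\ i_c,i'_c,w_g,w'_g\ \big|\ W,W',y_c,y'_c\ \big|\ v_c,v'_c\ \big|\ u_c,u'_c\ \big|\ p,p',\text{ output atoms}.
\]

The idea is that, for $g=(a,b,c)$, the atom $w_g$ leads to a contradiction along the two chains
\[
w_g\fl u_a\fl p\qquad\text{and}\qquad w_g\fl y_b\fl v_b\fl\neg p.
\]
Both chains will survive one application of $E$ exactly when $a$ and $b$ hold in the current state. In that case $w_g\fl c$ survives a second application, and writes $c$ into the next state. The last rule of the second chain belongs to $Q$. It is absent when $P$ is first revised, which lets the first round load the initial state instead.

Call \emph{writing rules} the rules of $P$ with head in $\lit(W)$, namely $i_c\fl c$ and $w_g\fl c$. For a state $Y$, let $K(Y)$ be obtained from $P$ by deleting the fact $m$, the rules (R5), and the writing rules whose head is not in $Y$. Say that $T$ \emph{encodes} $Y$ if $T\subseteq K(Y)$, $T$ contains (R6), and every $c\in Y$ is the head of a writing rule in $T$. In particular, $K(Y)$ encodes $Y$. Put
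\begin{align*}
\Gamma(Y)={}&\{\neg m,\neg p\}\cup\{i_c,u_c,y_c:c\in\lit(W)\}\cup\{w_g:g\in G\}\\
&\cup\{\neg i'_c:c\in S\}\cup\{c,\neg u'_c,\neg v'_c:c\in Y\}\cup\lambda(Y).
\end{align*}

\begin{lemma}\label{lem-closure}
If $Y$ is reachable and $T$ encodes $Y$, then $Q\cup T$ is consistent and $\cns(Q\cup T)=\Gamma(Y)$. Moreover $\Gamma(Y)\cap\Gamma(Y)'=\lambda(Y)$.
\end{lemma}

\begin{proof}
From $\neg m$ we derive the heads of (R1$'$), which include all $i_c$ and $w_g$. The writing rules of $T$ then give the literals of $Y$, and (R2$'$) gives the rest of $\Gamma(Y)$. The only other rules of $Q\cup T$ with body in $\Gamma(Y)$ have the form $w_g\fl u_a$ or $w_g\fl y_b$, and they add nothing. So $\Gamma(Y)$ is the closure. It is consistent because $Y$ and $\lambda(Y)$ are. The last assertion is read off from the definition of $\Gamma(Y)$.\qed
\end{proof}

\begin{lemma}\label{lem-first}
We have $\rho(P,Q)=1$, and $E(P)$ consists of {\rm(R6)} and the rules $i_c\fl c$ with $c\in S$.
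\end{lemma}

\begin{proof}
Apply Observation \ref{obs-reach} to each body occurring in $P$. The body $v'_c$ reaches $p$ and $\neg p$, so it is exceptional. The body $i_c$ reaches only $i_c$ and $c$, so it is exceptional exactly when $c\in S$. For $g=(a,b,c)$ we have $\rch_P(w_g)=\{w_g,c,u_a,p,y_b,v_b\}$, and this set is consistent with $\cns(P)$. The same is true of the sets $\{u_c,p\}$, $\{y_c,v_c\}$ and $\{c',\neg u_c,\neg v_c\}\cup\lambda(c)$ reached from $u_c$, $y_c$ and $c'$. The body $m$ is a fact of $P$, so it is not exceptional.

This determines $E(P)$. It is contained in $K(Y)$ for any initial $Y$, so it is consistent with $Q$ by Lemma \ref{lem-closure}.\qed
\end{proof}

\begin{lemma}\label{lem-step}
Let $Y$ be reachable, let $T$ encode $Y$, and let $X=P\cup T'$. Then $\rho(X,Q)=2$ and $E^2(X)\cap P$ encodes $F(Y)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-closure} and the mirror symmetry, $X$ is consistent and $\cns(X)=\Gamma(Y)'$. The set $T'$ contains (R6$'$) and no rule of (R5$'$). Therefore
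\begin{align*}
\rch_X(u_c)&=\{u_c,p\},\\
\rch_X(v_c)&=\{v_c,\neg p,\neg p',u'_c,u'_{\neg c}\},\\
\rch_X(y_c)&=\{y_c\}\cup\rch_X(v_c),\\
\rch_X(v'_c)&=\{v'_c,\neg p',\neg p,u_c,u_{\neg c},p\},\\
\rch_X(c)&\subseteq\{c,\neg u'_c,\neg v'_c\}\cup\lambda(c),\\
\rch_X(i_c)&=\{i_c\}\cup\rch_X(c),\\
\rch_X(w_g)&=\{w_g\}\cup\rch_X(c)\cup\rch_X(u_a)\cup\rch_X(y_b),
\end{align*}
where $g=(a,b,c)$ in the last line.

\smallskip\noindent\emph{First level.}
The set $\Gamma(Y)'$ contains $\neg u_c$ and $\neg v_c$ when $c\in Y$, and neither of them when $c\notin Y$. It contains none of $p,\neg p,p'$, and no literal $\neg y_c$ or $\neg u'_c$. Hence each of $u_c,v_c,y_c$ is exceptional for $X$ exactly when $c\in Y$. All $w_g$ and all $v'_c$ are exceptional for $X$, since they reach both $p$ and $\neg p$.

In particular, $E(X)$ contains $u_c\fl p$ for each $c\in Y$. As $Q$ derives $u_c$ and $\neg p$, the set $E(X)$ is inconsistent with $Q$.

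\smallskip\noindent\emph{Second level.}
The program $E(X)$ has no facts, so $l$ is exceptional for it exactly when $\rch_{E(X)}(l)$ contains two opposite literals.
\begin{itemize}
\item The literals $u_c$, $y_c$ and $i_c$ do not reach opposite literals even in $X$. So $E^2(X)$ contains no rule of (R3) or (R5).
\item In $E(X)$ the literal $v'_c$ reaches $\neg p$, $u_c$ and $u_{\neg c}$. One of $c,\neg c$ lies in $Y$, so it also reaches $p$. Thus $E^2(X)$ contains (R6).
\item Let $g=(a,b,c)$. Since $b$ and $c$ are on different atoms, $u'_c$ differs from $u'_b$ and $u'_{\neg b}$. So the only opposite literals in $\rch_X(w_g)$ are $p$ and $\neg p$. The only chains from $w_g$ to them are $w_g\fl u_a\fl p$ and $w_g\fl y_b\fl v_b\fl\neg p$. By our analysis of the first level, the former lies in $E(X)$ exactly when $a\in Y$, and the latter exactly when $b\in Y$. Thus $w_g\fl c$ belongs to $E^2(X)$ exactly when $a,b\in Y$.
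\end{itemize}
By (\ref{eq-gates}), the heads of the writing rules in $E^2(X)$ form the set $F(Y)$. Since $E^2(X)$ contains (R6), no rule of (R5) and no fact, $E^2(X)\cap P$ encodes $F(Y)$. Finally, $E^2(X)\cup Q=(E^2(X)\cap P)\cup Q$ is consistent by Lemma \ref{lem-closure}. The sets $X$, $E(X)$, $E^2(X)$ are distinct, so they are the first three terms of the base, and $\rho(X,Q)=2$.\qed
\end{proof}

\begin{lemma}\label{lem-max}
We have $P\circ_{eh}Q=\{Q\cup K(Z):Z\text{ initial}\}$. If $S$ is a state, then $P\circ_hQ=Q\cup K(S)$. For $X$ and $Y$ as in Lemma \ref{lem-step},
\[
X\circ_hQ=X\circ_{eh}Q=Q\cup K(F(Y)).
\]
\end{lemma}

\begin{proof}
We treat the two situations together, putting $X=P$ and $S^*=S$ in the first, and $S^*=F(Y)$ in the second. In both, every state containing $S^*$ is reachable. Let $T^*$ be the intersection of the protected part of $X$ with $P$. By Lemmas \ref{lem-first} and \ref{lem-step}, $T^*$ contains neither $m$ nor a rule of (R5), and the heads of its writing rules form the set $S^*$.

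Since $X\setminus P\subseteq Q$, the members of $I_X(Q)$ are the sets $H\cup(X\setminus P)$, where $H$ is maximal among the subsets of $P$ that contain $T^*$ and are consistent with $Q$. It suffices to show that these maximal sets are the $K(Z)$ for the states $Z\supseteq S^*$.

Let $T^*\subseteq H\subseteq P$ with $H$ consistent with $Q$. The program $Q$ derives $\neg m$, $\neg p$, and all $u_c,y_c,i_c,w_g$. So $H$ contains neither $m$ nor any rule $u_c\fl p$. It contains no rule $y_c\fl v_c$ either, because in $Q$ the literal $v_c$ reaches both $p'$ and $\neg p'$. All writing rules of $H$ fire in $H\cup Q$, so their heads form a consistent set, which extends to a state $Z\supseteq S^*$. Thus $H\subseteq K(Z)$.

Conversely, for each state $Z\supseteq S^*$, the set $K(Z)$ contains $T^*$ and is consistent with $Q$ by Lemma \ref{lem-closure}. These sets are pairwise incomparable because of (R3). So they are exactly the maximal ones.\qed
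\end{proof}

We can now finish the proof of Theorem \ref{th-sim}. By symmetry, $\mathcal B_k=\mathcal A_k'$ for every $k$. Let $\mathcal Y_k=\{F^{k-1}(Y):Y\text{ initial}\}$.

For extended hull revision, Lemma \ref{lem-max} and its mirror image show by induction that the flocks of round $k$ are, in some order,
\[
\{Q\cup K(Z):Z\in\mathcal Y_k\}\qquad\text{and}\qquad\{P\cup K(Z)':Z\in\mathcal Y_k\}.
\]
If $S$ is a state, the same holds for hull revision. For rank revision, again with $S$ a state, $E(P)$ encodes $S$ by Lemma \ref{lem-first}. Lemma \ref{lem-step} then shows by induction that the programs of round $k$ are $Q\cup T$ and $P\cup T'$ for some $T$ encoding $F^{k-1}(S)$. In every case Lemma \ref{lem-closure} gives the verdict
\[
\bigcap_{Z\in\mathcal Y_k}\big(\Gamma(Z)\cap\Gamma(Z)'\big)=\bigcap_{Z\in\mathcal Y_k}\lambda(Z).
\]
The values of $\rho$ are given by Lemmas \ref{lem-first} and \ref{lem-step}.\qed

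\medskip
For rank revision, Theorems \ref{th-mono} and \ref{th-sim} locate a threshold. If one application of $E$ always restores consistency, the verdict converges within $N$ rounds. If two applications are allowed, any network can be simulated. We also obtain a complete description of the sequences of verdicts.

\begin{corollary}\label{cor-all}
Let $\star\in\{rk,h,eh\}$. A sequence $(L_k)_{k\geq1}$ of finite sets of literals is the sequence of $\star$-verdicts of two consistent programs, possibly with additional atoms, if and only if it is eventually periodic and every $L_k$ is consistent. In that case a single simple pair produces it under all three revisions.
\end{corollary}

\begin{proof}
The verdicts are consistent by \SA4. They are eventually periodic because the triple $(\mathcal A_k,\mathcal B_k,k\bmod2)$ takes finitely many values and determines its successor.

Conversely, choose $n\geq2$ and $j\leq n$ such that the sequence consists of $L_1,\dots,L_n$ followed by repetitions of $L_j,\dots,L_n$. Take new atoms $x_1,\dots,x_n$, with an arrow from $x_i$ to $x_{i+1}$ for $i<n$ and an arrow from $x_n$ to $x_j$. Let the new value of each atom be the disjunction of the old values of its predecessors, of which there are at most two. Start from the state in which only $x_1$ is true. Then exactly one atom is true at each time, and it moves along the arrows. Put $\lambda(x_i)=L_i$ and $\lambda(\neg x_i)=\vac$, and apply Theorem \ref{th-sim}.\qed
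\end{proof}

\section{Periods and complexity}\label{complex}

We first restate Theorem \ref{th-sim} for iterated circuits. Circuits have gates of fan-in at most two. A \emph{subcube} of $\{0,1\}^r$ is given by fixing some coordinates and leaving the others free. The first coordinate of a vector is called its \emph{signal}.

\begin{lemma}\label{lem-circuit}
Let $f:\{0,1\}^r\to\{0,1\}^r$ be given by a circuit with $s$ gates, and let $\Omega$ be a subcube. One can compute in polynomial time an integer $D\geq1$, an atom $q$ and a simple pair $(P,Q)$ with $N=O(r+s)$ such that, for $k\geq1$ and $t=\lfloor(k-1)/D\rfloor$,
\[
P\dm_{eh}^kQ=
\begin{cases}
\{q\}&\text{if $f^t(z)$ has signal $1$ for every $z\in\Omega$,}\\
\vac&\text{otherwise.}
\end{cases}
\]
If $\Omega$ is a single point, the same holds for $\dm_{rk}^k$ and $\dm_h^k$.
\end{lemma}

\begin{proof}
Write $\oplus$ for addition modulo $2$. Take a circuit for $z\mapsto z\oplus f(z)$ with $d=r+s$ gates and output gates $o_1,\dots,o_r$, and put $D=d+2$. We build a network with the following atoms.
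\begin{itemize}
\item Clock atoms $\kappa_0,\dots,\kappa_{D-1}$ are shifted cyclically, and initially only $\kappa_0$ is true.
\item Each gate has an atom, initially false, whose new value is the gate applied to the old values of its inputs. The inputs of the circuit are atoms $x_1,\dots,x_r$.
\item Atoms $\delta_1,\dots,\delta_r$ are initially false, and the new value of $\delta_i$ is $\kappa_d\wedge o_i$.
\item The new value of $x_i$ is $x_i\oplus\delta_i$.
\end{itemize}
The atoms $\delta_i$ are false except at times congruent to $D-1$ modulo $D$. So $(x_1,\dots,x_r)$ has a constant value $z$ at the times $tD,\dots,tD+D-1$. Within this interval, a gate of depth $j$ has its correct value on input $z$ from time $tD+j$ on. Hence $(\delta_1,\dots,\delta_r)=z\oplus f(z)$ at time $tD+d+1$, and $(x_1,\dots,x_r)=f(z)$ at time $(t+1)D$.

Let $S$ prescribe the initial values above and the fixed coordinates of $\Omega$. Let $\lambda(x_1)=\{q\}$, and let all other values of $\lambda$ be empty. Theorem \ref{th-sim} gives the result.\qed
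\end{proof}

For upper bounds we use the \emph{position graph} of $(P,Q)$. A position is a subset $X$ of $P\cup Q$ together with a bit saying which source speaks next. There are $M=2^{N+1}$ positions. From $X$ with next source $U$, there is an edge to each member of $X\circ_\star U$, with the bit reversed. For all three revisions the edge relation is decidable in polynomial space, by enumerating the subsets of $X$. The two starting positions are $P$ with next source $Q$, and $Q$ with next source $P$. Let $\mathcal R_k$ be the set of endpoints of walks of length $k$ from a starting position. Then
\begin{equation}\label{eq-walk}
l\in P\dm_\star^kQ\iff l\in\cns(X)\text{ for every program $X$ occurring in }\mathcal R_k.
\end{equation}

\begin{obs}\label{obs-J}
Put $J=2^{2N+1}$ for rank and hull revision, and $J=2^M$ for extended hull revision. From round $J$ on, the verdicts are periodic with period at most $J$. Indeed, the triple $(\mathcal A_k,\mathcal B_k,k\bmod 2)$ in the first case, and the set $\mathcal R_k$ in the second, takes at most $J$ values and determines both the verdict and its own successor.
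\end{obs}

By the \emph{period} of a pair of programs we mean the least eventual period of its verdicts. The next result shows that the bounds just given have the right order of growth.

\begin{theorem}\label{th-period}
The largest period of a pair with at most $N$ facts and rules is $2^{\Theta(N)}$ for rank and hull revision, and $2^{2^{\Theta(N)}}$ for extended hull revision. The same holds for simple pairs.
\end{theorem}

\begin{proof}
Observation \ref{obs-J} gives the upper bounds. For rank and hull revision, apply Lemma \ref{lem-circuit} to an $n$-bit counter modulo $2^n$, started at $0$, whose signal is its most significant bit. Then $N=O(n)$ and the period is $D\,2^n$.

For extended hull revision, use a signal and two $n$-bit registers $\mu$ and $\tau$. The map $f$ leaves $\mu$ unchanged. It resets $\tau$ to $0$ if $\tau\geq\mu$ and increments it otherwise. It sets the signal to $1$ exactly when the new value of $\tau$ is $0$. This takes $O(n)$ gates. In $\Omega$ the signal is $1$, $\tau=0$, and $\mu$ is free.

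After $t$ steps we have $\tau=t\bmod(\mu+1)$. So all signals are $1$ exactly when $t$ is a multiple of $\Lambda=\mathrm{lcm}(1,\dots,2^n)$, and the period is $D\Lambda$. Since $\mathrm{lcm}(1,\dots,j)\geq2^j$ for all sufficiently large $j$ \cite{Nair82}, the period is at least $2^{2^n}$ for large $n$, while $N=O(n)$.\qed
\end{proof}

We turn to four decision problems. In each, the programs $P,Q$ and their vocabulary are part of the input.
\begin{description}
\item[\textsc{Round}.] Given a literal $l$ and $k\geq1$ in binary, is $l\in P\dm_\star^kQ$?
\item[\textsc{Limit}.] Given a literal $l$, is $l\in P\dm_\star^\infty Q$?
\item[\textsc{Occurrence}.] Given a literal $l$, is $l\in P\dm_\star^kQ$ for some $k\geq1$?
\item[\textsc{Stability}.] Is the sequence of verdicts eventually constant?
\end{description}

\begin{theorem}\label{th-complex}
These problems are complete for the following classes under polynomial time many-one reductions. Hardness holds already for simple pairs.
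\begin{center}\rm
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
& rank, hull & extended hull\\
\hline
\textsc{Round} & PSPACE & PSPACE\\
\textsc{Limit} & PSPACE & PSPACE\\
\textsc{Occurrence} & PSPACE & NEXPTIME\\
\textsc{Stability} & PSPACE & coNEXPTIME\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
\textbf{Upper bounds.}
By (\ref{eq-walk}), a negative instance of \textsc{Round} is witnessed by a walk of length $k$ from a starting position to a program $X$ with $l\notin\cns(X)$. An instance of \textsc{Limit} is negative exactly when there are arbitrarily long such walks. This happens exactly when there is one of length at least $M$, since such a walk contains a cycle that can be repeated. In both cases the walk can be guessed one position at a time, with a counter of polynomial length. By Savitch's theorem \cite{Pap94}, both problems are in PSPACE.

By Observation \ref{obs-J}, a literal that occurs in some verdict occurs in a round $k\leq2J$. Also, the verdicts fail to stabilize exactly when those of rounds $k$ and $k+1$ differ for some $k$ with $J\leq k\leq2J$. For rank and hull revision, direct simulation tests both conditions in polynomial space. For extended hull revision, guess $k$, which has at most $M+2$ bits. Then compute $\mathcal R_k$ and $\mathcal R_{k+1}$ by repeated squaring of the Boolean adjacency matrix of the position graph. This takes exponential time. Hence \textsc{Occurrence} is in NEXPTIME and \textsc{Stability} is in coNEXPTIME.

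\medskip\noindent\textbf{Hardness for PSPACE.}
Take a deterministic polynomial space machine that always halts, and an input for it. One can compute in polynomial time a circuit performing one step of the machine and fixing its halting configurations. Add a signal, initially $0$, which is set to $1$ exactly when the configuration is accepting. Apply Lemma \ref{lem-circuit}, with $\Omega$ consisting of the initial vector. The signal reaches its final value within $2^r$ steps. So, under each of the three revisions, acceptance is equivalent to each of the following: $q$ occurs in some verdict; $q$ is in the limit verdict; $q$ is in the verdict of round $D\,2^r+1$.

For \textsc{Stability}, let the signal instead be flipped whenever the configuration is rejecting, and be left unchanged otherwise. The verdicts then stabilize exactly when the machine accepts.

\medskip\noindent\textbf{Hardness for NEXPTIME and coNEXPTIME.}
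We reduce from \textsc{Succinct 3Sat}, which is NEXPTIME-complete \cite{PY86,Pap94}. An instance is a circuit describing a 3-CNF formula $\varphi$ with at most $2^n$ clauses over the variables $z_1,\dots,z_{2^n}$, where $n$ is at most the size of the instance. Given the index of a clause, the circuit returns its literals. The question is whether $\varphi$ is satisfiable. We use a succinct form of the encoding in \cite{SM73}.

Let $\pi_i$ be the $i$-th odd prime. By Chebyshev's estimates we can fix $\beta=O(n)$ such that every product of at most three of $\pi_1,\dots,\pi_{2^n}$ is less than $2^\beta$. For an integer $t\geq0$, let $\alpha_t$ be the assignment that makes $z_i$ true exactly when $\pi_i$ divides $t$. Call $t$ \emph{good} if it is even and $\alpha_t$ satisfies $\varphi$. If $\varphi$ is unsatisfiable, no integer is good. If $\varphi$ is satisfiable, infinitely many are, by the Chinese remainder theorem.

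Call a pair $(\mu,\nu)$ of $\beta$-bit numbers \emph{forbidden} in either of two cases:
\begin{itemize}
\item $(\mu,\nu)=(2,1)$;
\item $\nu<\mu$, and there is a clause of $\varphi$, falsified by $\alpha_\nu$, such that $\mu$ is the product of the primes of its variables.
\end{itemize}
The truth value of a clause under $\alpha_t$ depends only on $t$ modulo the product of the primes of its variables. So $t$ is good exactly when no forbidden pair satisfies $t\bmod\mu=\nu$.

A deterministic machine that always halts decides in polynomial space whether a pair is forbidden. It runs through the clauses, and finds the required primes by counting and trial division.

Now let $f$ act on vectors made of a signal, three $\beta$-bit registers $\mu,\nu,\tau$, and a configuration $\gamma$ of this machine (its control state, head positions and work tape), as follows.
\begin{itemize}
\item The registers $\mu$ and $\nu$ are unchanged.
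\item The register $\tau$ is incremented if $\tau+1<\mu$, and is reset to $0$ otherwise.
\item The configuration $\gamma$ advances by one step unless it has halted. The read-only input of the machine consists of the instance and the registers $\mu,\nu$.
\item The signal becomes $1$ exactly when the new $\gamma$ has halted and either it reports that the pair is not forbidden, or the new $\tau$ differs from $\nu$.
\end{itemize}
A circuit for $f$ is computable in polynomial time. In $\Omega$, the registers $\mu$ and $\nu$ are free, the signal and $\tau$ are $0$, and $\gamma$ is the initial configuration.

After $t$ steps we have $\tau=t\bmod\mu$ whenever $\mu\geq1$. If all signals are $1$ at step $t$, then all the computations have halted and $t$ is good. The converse holds for all sufficiently large $t$, since there are finitely many computations and each one halts.

Apply Lemma \ref{lem-circuit}. If $\varphi$ is unsatisfiable, every extended hull verdict is $\vac$. If $\varphi$ is satisfiable, the verdict is $\{q\}$ infinitely often. It is also $\vac$ infinitely often, because no odd integer is good. Thus $q$ occurs in some verdict exactly when $\varphi$ is satisfiable, and the verdicts stabilize exactly when $\varphi$ is unsatisfiable.\qed
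\end{proof}

\section{Concluding remarks}

The arbitration operators of \cite{CP12} are the first terms of sequences of operators that all satisfy the same six postulates. For consistent sources, the only general constraints on the sequence of verdicts are consistency and eventual periodicity. The choice to stop after one round can therefore decide the outcome. Passing to the limit removes this choice and preserves the postulates, but it raises the complexity of rank arbitration from polynomial to PSPACE-complete. When each source is consistent with the rules of the other, the limit of rank arbitration remains computable in polynomial time.

Three questions are left open. Theorem \ref{th-mono} concerns rank revision only, and we do not know whether the hull and extended hull verdicts stabilize when each source is consistent with the rules of the other. We also do not know the least number of layers for which Theorem \ref{th-complex} holds. Finally, our construction relies on the absence of contraposition in forward chaining. It would be interesting to determine the dynamics when exceptionality is defined by classical consistency, as in \cite{Pea90,LM92}.

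\end{document}
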